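# Balanced Sum-Max Graph Partitioning: Nearly Optimal Inapproximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the partition of a connected graph into $k$ clusters of equal size so that few pairs of clusters are adjacent. This is unweighted Sum-Max partitioning with a balance constraint, and an arbitrary balanced partition has approximation ratio $k/2$. We prove that, when $k$ is part of the input, ratio $k^{1-\varepsilon}$ is $\mathcal{NP}$-hard for every $\varepsilon>0$. An arbitrary partition remains optimal up to a factor $k^{\varepsilon}$ when oversized clusters are allowed, and when one minimizes the largest number of neighbours of a cluster. For every sufficiently large fixed $k$, we show that ratio $k^{1/2-\varepsilon}$ is $\mathcal{NP}$-hard for both objectives. Finally, for the second objective with one prescribed vertex per cluster in place of balance, we prove the same bound $k^{1/2-\varepsilon}$ and give a $3\lceil\sqrt k\rceil$-approximation for every fixed $k$.

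## 1 Introduction

### 1.1 Description of the Problem

Let $G$ be a connected graph with $n$ vertices and nonnegative edge weights, and let $P$ be a partition of its vertices into clusters. For two clusters $A,A'$, let $w(A,A')$ be the largest weight of an edge joining them, or $0$ if there is none. We define

$$\mathrm{load}(A)=\sum_{A'\ne A}w(A,A'),\qquad \mathrm{cost}(P)=\frac12\sum_A\mathrm{load}(A),\qquad \Delta(P)=\max_A\mathrm{load}(A).$$

With unit weights, $\mathrm{cost}(P)$ and $\Delta(P)$ are the number of edges and the maximum degree of the *quotient graph*, whose vertices are the clusters.

Watrigant, Bougeret, Giroudeau and König [18] introduced the problem of minimizing $\mathrm{cost}(P)$ over partitions into $k$ nonempty clusters. Without further constraints, this objective tolerates degenerate solutions. In the unweighted case, shrinking $k-1$ optimal clusters to single vertices adds at most $k-1$ to the cost, and so at most doubles it. In applications such solutions are usually excluded by a balance constraint, which gives our main problem.

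> BALANCED SUM-MAX PARTITIONING
> **Input:** a connected weighted graph $G$, a divisor $k\ge2$ of $n$
> **Output:** a partition $P$ into $k$ clusters of $n/k$ vertices
> **Goal:** minimize $\mathrm{cost}(P)$

BALANCED MAX-LOAD PARTITIONING is the same problem with objective $\Delta(P)$. As in [18], we also consider prescribed vertices.

> MAX-LOAD PARTITIONING WITH FIXED VERTICES
> **Input:** a connected weighted graph $G$, distinct vertices $t_1,\dots,t_k$
> **Output:** a partition $P=(V_1,\dots,V_k)$ with $t_i\in V_i$ for all $i$
> **Goal:** minimize $\Delta(P)$

A partition is *$\nu$-balanced* if it has at most $k$ clusters, each with at most $\nu n/k$ vertices. An *$(\alpha,\nu)$-approximation* returns a $\nu$-balanced partition whose value is at most $\alpha$ times that of the best $1$-balanced partition. We write $[r]=\{1,\dots,r\}$.

### 1.2 Related Work

For the unconstrained problem, [18] proves $\mathcal{NP}$-hardness and $W[1]$-hardness, solves the case $k=3$, and gives a greedy algorithm of ratio at most $k/2$. Its conclusion calls for algorithms that make better use of the structure of the graph. The journal version [19] rules out ratio $n^{1-\varepsilon}$. The reduction of [18] from INDEPENDENT SET uses clusters that are single vertices, so it says nothing about balanced partitions.

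In parallel computing, $\mathrm{cost}(P)$ counts the pairs of processors that exchange messages, and $\Delta(P)$ is called the maximum subdomain degree. Both are established alternatives to the edge cut and are handled by heuristics [6, 10, 16]. For the edge cut itself, exact balance precludes any finite ratio [1], but a constant imbalance permits ratio $O(\sqrt{\log n\log k})$, both for the sum [12] and for the maximum [5]. We know of no earlier nontrivial approximation guarantee, and no superconstant lower bound, for the two balanced quotient objectives on connected unweighted graphs.

Our proofs borrow from several sources.

- Proposition 1, an intermediate step, is proved by the method that OpenAI [13] developed for independent sets in three-colourable graphs. Phase vectors over a layered Label Cover instance (see also [7]), junta lists for subchains, their alignment, and geometrically distributed amplitudes all come from there. We need a different conclusion, so we give a full proof.
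- The conditioning in Theorem 1 is a variant of the density-restoring argument of [8]. The expander used there is a standard one [15].
- Lemma 3 is a counting argument in the spirit of the lower bounds on the twin-width of random graphs [9].
- Decoding Label Cover from functions with few relevant variables follows [4].

### 1.3 Our Contributions

All lower bounds below hold for connected unweighted graphs and every $\varepsilon>0$, assuming $\mathcal P\ne\mathcal{NP}$.

- When $k$ is part of the input and $1\le\nu\le k^{1-\varepsilon}$:
  - BALANCED SUM-MAX PARTITIONING has no polynomial $(k^{1-\varepsilon}/\nu^2,\nu)$-approximation,
  - BALANCED MAX-LOAD PARTITIONING has no polynomial $(k^{1-\varepsilon}/\nu,\nu)$-approximation.
- For every sufficiently large fixed $k$ and $1\le\nu\le k^{1/2-\varepsilon}$, the corresponding bounds are $k^{1/2-\varepsilon}/\nu$ and $k^{1/2-\varepsilon}$.
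- For fixed $k$, the best ratio achievable in polynomial time for MAX-LOAD PARTITIONING WITH FIXED VERTICES is $k^{1/2\pm o(1)}$.

On unweighted graphs, the first two bounds are met up to $O(k^\varepsilon)$ by an algorithm that never reads the edges. Thus, in the worst case, the structure of the graph is of almost no help.

Section 2 contains the lower bounds and Section 3 the algorithm.

## 2 Computational Complexity

Both reductions start from the following problem.

> LABEL COVER
> **Input:** left vertices with alphabet $\Sigma$, right vertices with alphabet $\Sigma'$, and a list $\mathcal E$ of constraints $(v,v',\pi)$, with $v$ on the left, $v'$ on the right and $\pi:\Sigma\to\Sigma'$
> **Goal:** label the vertices so as to maximize the fraction of constraints in which $\pi$ maps the label of $v$ to that of $v'$

For every $\sigma>0$, there are alphabets for which it is $\mathcal{NP}$-hard to distinguish value $1$ from value at most $\sigma$ [2, 14]. We assume that every vertex occurs in a constraint. Throughout, $0<\varepsilon<1/2$.

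### 2.1 Hardness When $k$ Is Part of the Input

**Theorem 1.** *For every $\varepsilon$, given a connected unweighted graph $G$ and a divisor $k\ge2$ of $n$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: some $1$-balanced partition $P$ has $\Delta(P)\le k^\varepsilon$.*
- *No: for all $1\le\nu\le k^{1-\varepsilon}$, every $\nu$-balanced partition $P$ has $\mathrm{cost}(P)\ge k^{2-\varepsilon}/\nu^2$ and $\Delta(P)\ge k^{1-\varepsilon}/\nu$.*

We first derive the theorem from the next proposition, which is proved at the end of this subsection.

**Proposition 1.** *Fix $\ell\ge3$. Given a finite set $X$ and a set of arcs $(x,x',c)\in X\times X\times\mathbb Z_\ell$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

- *Yes: some $\varphi:X\to\mathbb Z_\ell$ satisfies $\varphi(x')-\varphi(x)-c\in\{-1,0,1\}$ for every arc.*
- *No: in every colouring of $X$ with $2^\ell$ colours, there is a colour class that contains, for every $c\in\mathbb Z_\ell$, both ends of some arc $(x,x',c)$.*

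*Proof of Theorem 1.* Fix an integer $m\ge4/\varepsilon$, and set

$$\ell=2^{8m^2},\qquad \gamma=2^{-\ell-1},\qquad C=(1+m)^\ell .$$

Take an instance of Proposition 1. We may assume that it contains all arcs $(x,x,0)$. Choose a prime $q$ between $8C|X|^2/\gamma^2$ and twice that number. Let $W=\mathbb F_q^m$ and $k=|W|^m=q^{m^2}$, so that $q^{4m}\le k^\varepsilon$.

**Construction.** Let $\xi=a(1,b,\dots,b^{m-1})$, where $a,b\in\mathbb F_q$ are independent and uniform. Its support $Z$ has at most $q^2$ elements, contains $0$, spans $W$, and satisfies $Z=-Z$.

The operator $Tf(y)=\mathbb E f(y+\xi)$ is diagonal in the basis of characters of $W$. Its eigenvalue at a nontrivial character is the probability that a nonzero polynomial of degree less than $m$ vanishes at $b$. Hence $T=E+R$, where $E$ averages over $W$, and $R$ vanishes on constants and has $L^2$ operator norm at most $m/q$.

The vertex set of $G$ is $X\times W^{\mathbb Z_\ell}$. For each arc $(x,x',c)$, we join distinct vertices $(x,y)$ and $(x',y')$ whenever

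$$y'_{i+c}-y_i\in Z\quad\text{for all } i\in\mathbb Z_\ell .$$

We also join the vertices $(x,0)$ by a path. The graph is connected and has polynomial size.

**Yes case.** Put $(x,y)$ in the cluster named $(y_{\varphi(x)+1},\dots,y_{\varphi(x)+m})\in W^m$. This partition is $1$-balanced, and the added path lies inside one cluster. Along any other edge, the name is shifted by $-1$, $0$ or $1$, each surviving entry changes by an element of $Z$, and at most one new entry appears. Therefore $\Delta\le3q^{2m}q^m\le k^\varepsilon$.

**No case.** Let $P$ be $\nu$-balanced, and put $K=k/\nu\ge k^\varepsilon\ge q^2$. Let $\mu$ be the uniform measure on $W^{\mathbb Z_\ell}$. For a cluster $A$, write $A_x=\{y:(x,y)\in A\}$. By balance,

$$\mu(A_x)\le |X|/K. \tag{1}$$

For $L\subseteq\mathbb Z_\ell$, let $\rho^{A_x}_L(y)$ be the density of $A_x$ among the points that agree with $y$ on $L$. Let $\psi(j)=\log_2(1+j)$. Whenever $y\in A_x$ and $\mu(A_x)\ge1/(2k)$, choose a set $L(x,y)$ that maximizes

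$$\rho^{A_x}_L(y)\,q^{-\psi(|L|)/2}.$$

Comparison with $L=\emptyset$ gives $q^{\psi(|L(x,y)|)/2}\le2k\le q^{2m^2}$, and so $|L(x,y)|^2<\ell$.

There are at most $k$ clusters, so for each $x$ the set $L(x,y)$ is defined for at least half of the points $y$. Hence it takes one value $L_x$ on a set $U_x$ of measure at least $\gamma$.

Colour $x$ with $L_x$, and let $L$ be the colour provided by Proposition 1. Since $|L|^2<\ell$, there is $c$ such that $L'=L-c$ is disjoint from $L$. Take an arc $(x,x',c)$ with $L_x=L_{x'}=L$. On the side of $x'$, rename coordinate $i+c$ as $i$, so that its chosen set becomes $L'$.

Let $y$ be uniform, and obtain $y'$ by adding an independent copy of $\xi$ to each coordinate. Define

$$p(A,A')=\Pr\big[y\in A_x\cap U_x,\ y'\in A'_{x'}\cap U_{x'}\big].$$

This is zero unless $A$ and $A'$ are equal or adjacent. All nontrivial eigenvalues of $T^{\otimes\ell}$ lie in $[0,m/q]$, so

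$$\sum_{A,A'}p(A,A')\ge\gamma^2-m/q\ge\gamma^2/2. \tag{2}$$

We claim that

$$p(A,A')\le Cq\,\mu(A_x)\,\mu(A'_{x'}). \tag{3}$$

Let $f$ and $f'$ be the indicators of $A_x\cap U_x$ and $A'_{x'}\cap U_{x'}$. Put $M=L\cup L'$. For $I$ disjoint from $M$, let $f_I$ and $f'_I$ be the conditional expectations given the coordinates in $M\cup I$. Then, at every point,

$$0\le f_I\le q^{(1+|I|)/2}\rho_L^{A_x},\qquad 0\le f'_I\le q^{(1+|I|)/2}\rho_{L'}^{A'_{x'}} .$$

Indeed, if $f_I(y)>0$, some point of $A_x\cap U_x$ agrees with $y$ on $M\cup I$. We apply the maximality of $L$ at that point, together with $\psi(2|L|+|I|)-\psi(|L|)\le1+|I|$. The argument for $f'$ is the same.

Now condition on the coordinates of $y$ and $y'$ in $M$, and expand $T=E+R$ in each other coordinate. The conditional expectation of $f(y)f'(y')$ equals

$$\sum_I\langle f_I,R^{\otimes I}f'_I\rangle\le\sum_I(m/q)^{|I|}q^{1+|I|}\,\rho_L^{A_x}(y)\,\rho_{L'}^{A'_{x'}}(y')\le Cq\,\rho_L^{A_x}(y)\,\rho_{L'}^{A'_{x'}}(y').$$

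The last two factors are independent because $L\cap L'=\emptyset$. Taking expectations proves (3).

By (1) and (3), the terms with $A=A'$ contribute at most $Cq|X|/K\le\gamma^2/8$ to (2). Ordered pairs of adjacent clusters thus contribute at least $\gamma^2/4$. Bounding this contribution in two ways gives

$$\frac{\gamma^2}4\le 2\,\mathrm{cost}(P)\,\frac{Cq|X|^2}{K^2},\qquad \frac{\gamma^2}4\le\Delta(P)\,\frac{Cq|X|}{K}.$$

By the choice of $q$, we get $\mathrm{cost}(P)\ge K^2/q^2$ and $\Delta(P)\ge K/q^2$. Since $q^2\le k^\varepsilon$, the theorem follows. □

**Corollary 1.** *Let $1\le\nu(k)\le k^{1-\varepsilon}$. Unless $\mathcal P=\mathcal{NP}$, there is no polynomial $(k^{1-\varepsilon}/\nu^2,\nu)$-approximation for* BALANCED SUM-MAX PARTITIONING *and no polynomial $(k^{1-\varepsilon}/\nu,\nu)$-approximation for* BALANCED MAX-LOAD PARTITIONING, *even with unit weights. With unit weights, ratios $O(k/\nu^2)$ and $O(k/\nu)$ are achievable.*

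*Proof.* Apply Theorem 1 with $\varepsilon/3$, and use $\mathrm{cost}(P)\le k\Delta(P)/2$. On a Yes instance, either algorithm would return a partition that visibly contradicts the No case.

For the upper bounds, split the vertices arbitrarily into $O(k/\nu)$ clusters of admissible size. By connectivity, every $1$-balanced partition has cost at least $k-1$ and maximum load at least $1$. □

**Preliminaries for Proposition 1.** Let $\mathbb T=\mathbb R/\mathbb Z$. Cubes and tori carry the sup metric and the uniform measure. The maps below take values in $[0,1]^{2^\ell}$ with the Euclidean norm.

We use Austin's junta theorem [3], applied to each component: *for all $\Lambda,\tau>0$ there is $J(\Lambda,\tau)$ such that every $\Lambda$-Lipschitz map on a cube of any dimension is at $L^2$ distance less than $\tau$ from its conditional expectation given some set of at most $J(\Lambda,\tau)$ coordinates.* The theorem applies to tori through the quotient map.

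For a map $H$ on $\mathbb T^s$, put $D_i(H)=\|H-E_iH\|_2$, where $E_i$ averages over coordinate $i$. This is the $L^2$ distance from $H$ to the maps that do not depend on coordinate $i$.

**Lemma 1 ([13]).** *For all $\Lambda,v>0$ there are $\beta>0$ and $M\ge1$, independent of $s$, such that every $\Lambda$-Lipschitz map $H$ on $\mathbb T^s$ of variance at least $v$ has $D_i(H)\ge2\beta$ for some $i$, and $D_i(H)\ge\beta$ for at most $M$ indices.*

*Proof.* Take a set $S$ of at most $J=J(\Lambda,\sqrt{v/2})$ coordinates from the junta theorem. The conditional expectation given $S$ has variance at least $v/2$. By the Efron–Stein inequality, that variance is at most $\sum_{i\in S}D_i(H)^2$. We may thus take $2\beta=\sqrt{v/(2J)}$. A second application of the junta theorem gives $M=J(\Lambda,\beta)$. □

The next lemma replaces the distributional alignment lemma of [13].

**Lemma 2.** *For all $s,d$ there is $r$ with the following property. For each nonempty $I\subseteq[r]$ with $|I|\le s$, let $R_I$ be a subset of size at most $d$ of a set $A$. Suppose that $R_I\cap R_{I'}=\emptyset$ whenever $\max I<\min I'$. Then there are an $s$-set $B\subseteq[r]$ and a map $\iota:A\to B$ such that $\iota(a)\in I$ whenever $I\subseteq B$ and $a\in R_I$.*

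*Proof.* Order each $R_I$. A *slot* is a pair $(S,j)$ with $\emptyset\ne S\subseteq[s]$ and $j\in[d]$. Its content in an $s$-set $\{b_1<\dots<b_s\}$ is the $j$-th element of $R_{\{b_i:i\in S\}}$, if that element exists. Colour each $s$-set by recording which slots are nonempty and which have equal contents. For large $r$, Ramsey's theorem gives $c_1<\dots<c_{2s}$ all of whose $s$-subsets have the same colour. Let $B=\{c_1,\dots,c_s\}$.

Let $a$ be the content of some slot in $B$. It suffices to show that the sets $S$ of the slots containing $a$ have a common element. Suppose that they do not. Replace $c_s$ by $c_{2s}$, then $c_{s-1}$ by $c_{2s-1}$, and so on. When the $i$-th element is repla, one of these slots has $i\notin S$ and keeps its content $a$. Since the colour is unchanged, they all keep it. In the end, $a\in R_I\cap R_{I'}$ for some $I\subseteq B$ and $I'\subseteq\{c_{s+1},\dots,c_{2s}\}$, a contradiction. □

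*Proof of Proposition 1.* We choose constants in the following order.

1. Let $\Lambda=\ell2^\ell$. Take $\beta,M$ from Lemma 1 with $v=1/(256\ell)$, and put $p=\lceil\Lambda/\beta\rceil$.
2. Give each $j\in\{0,\dots,p\}$ probability proportional to $(4M)^{-j}$. Choose $s$ so that $s$ independent samples include the value $p$ with probability at least $1/2$.
3. Choose $\eta>0$ with $s(p+1)^s\eta^2<\beta^2$, and a multiple $D$ of $\ell$ with $D\ge\max(4\ell,2\Lambda/\eta)$.
4. Put $d=p^sJ(s\Lambda,\eta)$, take $r$ from Lemma 2, and take a Label Cover instance with $\sigma<4^{-r}d^{-2}$.

**Construction.** A *chain* is a sequence of $r-1$ constraints $(v_h,v'_h,\pi_h)$. For $i\in[r]$, it defines a tuple

$$q_i=(v'_1,\dots,v'_{i-1},v_i,\dots,v_{r-1})$$

with label set $A_i=\Sigma'^{\,i-1}\times\Sigma^{r-i}$. For $i\le j$, it also defines the map $\pi_{ij}:A_i\to A_j$ that applies $\pi_h$ in each position $h$ with $i\le h<j$.

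Let $X$ consist of all pairs $(q_i,y)$, where $q_i$ is such a tuple and $y\in(\frac1D\mathbb Z/\mathbb Z)^{A_i}$. Let $\mathrm{dist}$ be the shortest-path distance for two kinds of links:

- $(q_i,y)$ and $(q_i,y')$ are linked at their sup distance,
- for every chain and all $i\le j$, the points $(q_j,y)$ and $(q_i,y\circ\pi_{ij})$ are linked at distance $0$.

Write $x+\alpha$ for the addition of $\alpha$ to every coordinate. We create the arc $(x,x',c)$ when $\mathrm{dist}(x+c/\ell,x')\le1/\ell$. This takes polynomial time.

**Yes case.** A satisfying labelling gives each tuple a label $a$. The map $(q_i,y)\mapsto y(a)$ does not increase distances and commutes with the addition of $c/\ell$. Hence $\varphi(q_i,y)=\lfloor\ell\,y(a)\rfloor$ is as required.

**No case.** Suppose that the value is at most $\sigma$, and that some colouring of $X$ has no class with the stated property. For each colour class $Y$, consider the function

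$$x\mapsto\max\big(0,\,1-\ell\,\mathrm{dist}(x,Y)\big).$$

At each tuple $q_i$, extend it to an $\ell$-Lipschitz function $\mathbb T^{A_i}\to[0,1]$. These extensions are the components of a $\Lambda$-Lipschitz map $F_{q_i}$. Rounding to the grid shows that, along any chain,

$$\|F_{q_j}(y)-F_{q_i}(y\circ\pi_{ij})\|\le2\Lambda/D\le\eta. \tag{4}$$

If $x\in Y$, the function of $Y$ equals $1$ at $x$ and, by our assumption, equals $0$ at some $x+c/\ell$. So for every $y\in\mathbb T^{A_i}$, one component of $\alpha\mapsto F_{q_i}(y+\alpha)$ takes two values at least $1/2$ apart. Being $\ell$-Lipschitz, it stays at least $1/8$ away from its mean on an interval of length $1/(4\ell)$. Thus

$$\mathrm{Var}_\alpha\,F_{q_i}(y+\alpha)\ge v\quad\text{for every }y. \tag{5}$$

*Lists.* Consider a chain, a nonempty $I\subseteq[r]$ with $|I|\le s$, and $t\in[p]^I$. With $b=\min I$, define

$$h_{I,t}(\theta)=F_{q_b}\Big(\sum_{j\in I}\frac{t_j}p\,\theta_j\circ\pi_{bj}\Big),\qquad\theta_j\in[0,1]^{A_j}.$$

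This map is $s\Lambda$-Lipschitz. Hence there is a set $S_I$ of at most $d$ variables $\theta_j(a)$ such that, for every $t$, the map $h_{I,t}$ is within $\eta$ in $L^2$ of a map depending only on $S_I$. Choose $S_I$ by a fixed rule that reads only the maps $h_{I,t}$. Put

$$R_I=\{\pi_{jr}(a):\theta_j(a)\in S_I\}\subseteq A_r .$$

Let $h=\max I<\min I'$, and fix all constraints of a uniformly random chain except the $h$-th. Then $S_I$ depends only on $v_h$, and $S_{I'}$ only on $v'_h$. Reading position $h$ of their labels gives lists of at most $d$ labels for $v_h$ and for $v'_h$. If $R_I\cap R_{I'}\ne\emptyset$, these lists contain a pair that satisfies $\pi_h$. Labelling at random from the lists therefore shows that

$$\Pr[R_I\cap R_{I'}\ne\emptyset]\le d^2\sigma .$$

By the choice of $\sigma$, some chain satisfies the hypothesis of Lemma 2. Fix this chain and the resulting $B$ and $\iota$.

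*Amplitudes.* For $t\in\{0,\dots,p\}^B$ and $\theta=(\theta_j)_{j\in B}$, define a map on $\mathbb T^B$ by

$$H_{t,\theta}(z)=F_{q_1}\Big(z\circ\iota\circ\pi_{1r}+\sum_{j\in B}\frac{t_j}p\,\theta_j\circ\pi_{1j}\Big).$$

It is $\Lambda$-Lipschitz. By (5) and the law of total variance, its variance is at least $v$. So Lemma 1 applies to it.

Suppose that $t_i=0$ and $t_j=p$ for some $i,j\in B$. Let $I$ be the support of $t$. Obtain $\theta^z$ from $\theta$ by adding $z\circ\iota\circ\pi_{jr}$ to $\theta_j$ modulo $1$. By (4), $H_{t,\theta}(z)$ is within $\eta$ of $h_{I,t}(\theta^z)$. For each $z$, the point $\theta^z$ is uniform when $\theta$ is. Its variables in $S_I$ do not depend on $z_i$, because $\iota(R_I)\subseteq I$. It follows that

$$\mathbb E_\theta\,D_i(H_{t,\theta})^2\le4\eta^2 .$$

By Markov's inequality and the choice of $\eta$, we can fix $\theta$ so that the numbers $\delta_i(t)=D_i(H_{t,\theta})$ satisfy

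$$\delta_i(t)<2\beta\quad\text{whenever }t_i=0\text{ and some }t_j=p. \tag{6}$$

Now draw the $t_j$ independently as in step 2. Lowering a positive $t_i$ by one multiplies the probability of $t$ by $4M$ and changes $\delta_i(t)$ by at most $\Lambda/p\le\beta$. Hence

$$\sum_i\Pr[t_i>0,\ \delta_i(t)\ge2\beta]\le\frac1{4M}\sum_i\Pr[\delta_i(t)\ge\beta]\le\frac14 .$$

With probability at least $1/2$, some $t_j$ equals $p$. Together with (6), this gives a vector $t$ with $\delta_i(t)<2\beta$ for all $i$, contradicting Lemma 1. □

### 2.2 Hardness for Fixed Values of $k$

In Theorem 1, $k$ is larger than $|X|$, so balance forces each set $\{x\}\times W^{\mathbb Z_\ell}$ to meet many clusters. For fixed $k$, a whole gadget fits into one cluster, and a different reduction is needed.

**Theorem 2.** *For every $\varepsilon$ and every sufficiently large fixed $k$, given a connected unweighted graph whose number of vertices is a multiple of $k$, it is $\mathcal{NP}$-hard to distinguish the following cases.*

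- *Yes: some $1$-balanced partition $P$ has $\Delta(P)\le k^\varepsilon$.*
- *No: for all $1\le\nu\le k^{1/2-\varepsilon}$, every $\nu$-balanced partition $P$ has $\mathrm{cost}(P)\ge k^{3/2-\varepsilon}/\nu$ and $\Delta(P)\ge k^{1/2-\varepsilon}$.*

**Theorem 3.** *For every $\varepsilon$ and every sufficiently large fixed $k$, it is $\mathcal{NP}$-hard to distinguish unweighted instances of* MAX-LOAD PARTITIONING WITH FIXED VERTICES *with optimum at most $k^\varepsilon$ from those with optimum at least $k^{1/2-\varepsilon}$.*

Both proofs use one construction. If all loads are well below $\sqrt N$, a sparse random graph on $N$ vertices must be cut either mostly into pieces larger than $\sqrt N$ or mostly into smaller ones. Each copy of this graph therefore stores one bit, and we decode a Label Cover labelling from these bits.

In any graph, we call two vertices *close* if they are equal or adjacent. A *homomorphism* maps close vertices to close vertices.

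**Lemma 3.** *For every $0<\delta<1/2$ there is $d$ such that, for all large $N$, some graph $B$ with $N$ vertices and maximum degree at most $d$ has the following property. Let $X,Y\subseteq V(B)$ have size at least $N/10$, and let $\psi,\psi'$ map $X,Y$ respectively into the vertex set of a graph $Q$. Suppose that*

- *$\psi$ takes at most $\sqrt N$ values, each of degree less than $N^{1/2-\delta}$ in $Q$,*
- *$\psi'$ takes each value at most $N^{1/2+\delta/2}$ times.*

*Then there are close vertices $b\in X$ and $b'\in Y$ such that $\psi(b)$ and $\psi'(b')$ are not close.*

*Proof.* Let $g=\lceil10^5/\delta\rceil$ and $d=2g$. Take independent uniform permutations $\sigma_1,\dots,\sigma_g$ of $N$ points, and make each $b$ close to every $\sigma_i(b)$.

For fixed $X,Y$, Hoeffding's inequality for sampling without replacement [11] gives

$$\Pr\big[|\sigma_i(X)\cap Y|<N/200\big]\le e^{-N/20000}.$$

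So, except with probability $4^N2^ge^{-gN/40000}=o(1)$, every choice of $X,Y$ has at least $gN/400$ pairs $(b,i)$ with $b\in X$ and $\sigma_i(b)\in Y$.

A counterexample determines partitions of $X$ and $Y$ into the level sets of $\psi$ and $\psi'$. For each part of $X$, it also determines the at most $2N^{1/2-\delta}$ parts of $Y$ whose value is close to the value of that part. For large $N$, these data have at most $N^{3N}$ possibilities. They give each $b\in X$ a set $T_b$ of at most $2N^{1-\delta/2}$ vertices, and every pair $(b,i)$ counted above must satisfy $\sigma_i(b)\in T_b$.

Since $N(N-1)\cdots(N-j+1)\ge(N/e)^j$, any $z$ prescribed pairs do so with probability at most $(2eN^{-\delta/2})^z$. The union bound is thus

$$N^{3N}2^{gN}(2eN^{-\delta/2})^{gN/400}=o(1).\qquad\square$$

**Parameters.** Put $\delta=\varepsilon/2$ and take $d$ from Lemma 3. Set $r=\lceil3/\varepsilon\rceil$, $m=(d+1)^{2r}$ and $J=m4^m$. Take a Label Cover instance with $\sigma<1/(2J)$. These constants and the alphabets do not depend on $k$, which we assume large in terms of them.

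Let $q=\lfloor k^{1/r}\rfloor$, $\Omega=[q]^r$ and $N=|\Omega|$, so that $k/2^r\le N\le k$. Place the graph $B$ of Lemma 3 on $\Omega$. It has constant size and is built into the reduction. By greedy colouring, split $\Omega$ into sets $I_1,\dots,I_m$ such that distinct points of the same set are at distance at least $2r$ in $B$.

Let $H$ be the graph on $\Omega$ in which $b$ and $b'$ are close if some word is within $B$-distance $r$ of one of them and within Hamming distance $2$ of the other. It is connected, it contains $B$, and its maximum degree is at most $2(d+1)^rr^2q^2\le k^\varepsilon-3$.

**Patterns.** Fix $u\in\Omega$. For $p\in\Omega$, let $p^{[h]}$ be the word $p$ with its first $h$ letters replaced by those of $u$. Thus $p^{[0]}=p$ and $p^{[r]}=u$. The two *base patterns* are the maps $\phi_0(b)=b$ and $\phi_1(b)=u$ on $\Omega$.

For $j\in[m]$ and $0\le i\le r$, give $b\in\Omega$ the height $h=\max(0,i-\mathrm{dist}_B(b,I_j))$. If $h>0$, there is a unique point $p\in I_j$ nearest to $b$. Define the *patterns*

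$$\phi_{0,j,i}(b)=\begin{cases}b&\text{if }h=0,\\p^{[h]}&\text{if }h>0,\end{cases}\qquad\phi_{1,j,i}(b)=\begin{cases}u&\text{if }h=0,\\p^{[r-h]}&\text{if }h>0.\end{cases}$$

**Lemma 4.** *Let $z\in\{0,1\}$ and $j\in[m]$.*

1. *We have $\phi_{z,j,0}=\phi_z$, while $\phi_{z,j,r}$ agrees with $\phi_{1-z}$ on $I_j$.*
2. *If $|i-i'|\le1$ and $b,b'$ are close in $B$, then $\phi_{z,j,i}(b)$ and $\phi_{z,j,i'}(b')$ are close in $H$.*
3. *For each $i$ and each $c\in\Omega$, at most $CN$ pairs $(u,b)$ satisfy $\phi_{z,j,i}(b)=c$, where $C=2+(r+1)(d+1)^r$.*

*Proof.* The first statement follows from the definition.

For the second, the two heights differ by at most $2$. If both are zero, the claim is clear. If both are positive, the nearest points of $I_j$ are within distance $2r-1$ of each other and so coincide. The two values then differ in at most two letters. If exactly one height is positive, its value differs in at most two letters from $u$ when $z=1$, and from $p$ when $z=0$. In the latter case, the other value is within $B$-distance $r$ of $p$.

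For the third, the equations $b=c$ and $u=c$ each have $N$ solutions $(u,b)$. For each $h$, the equation $p^{[h]}=c$ has $N$ solutions $(u,p)$, and each $p$ accounts for at most $(d+1)^r$ points $b$. □

**Construction of $G_0$.** Let $v$ be a Label Cover vertex with alphabet $\Sigma_v$, and let $u\in\Omega$. Each assignment of a pattern $\phi^a$ to every label $a\in\Sigma_v$ defines a *fibre at $(u,v)$*. This is the map

$$F(b)=\big(v,(\phi^a(b))_{a\in\Sigma_v}\big),\qquad b\in\Omega .$$

For $z\in\{0,1\}^{\Sigma_v}$, the *base fibre* $F_{v,z}$ uses $\phi^a=\phi_{z_a}$. We also introduce terminals $t_b$ for $b\in\Omega$, and the *terminal fibre* $F_*(b)=t_b$.

The vertices of $G_0$ are the values of all fibres, with equal values identified. The following pairs are close:

- $t_b$ and $t_{b'}$, if $b$ and $b'$ are close in $H$,
- $t_b$ and $(v,y)$, if $b$ is close in $H$ to every $y_a$,
- $(v,y)$ and $(v,y')$, if $y_a$ and $y'_a$ are close in $H$ for all $a$,
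- $(v,y)$ and $(v',y')$, if there is a constraint $(v,v',\pi)$ such that $y_a$ and $y'_{\pi(a)}$ are close in $H$ for all $a$.

The graph $G_0$ is connected. By Lemma 4, lowering the indices $i$ leads from any nonterminal vertex to some $F_{v,z}(b)$. Moving $b$ to $u$ along $H$ then leads to a neighbour of $t_u$.

If $(a_v)$ is a satisfying labelling, then

$$t_b\mapsto b,\qquad(v,y)\mapsto y_{a_v} \tag{7}$$

is a homomorphism from $G_0$ to $H$.

For a constraint $e=(v,v',\pi)$, let $\mathcal F(e,u)$ be the list made of $F_*$ and of the fibres at $(u,v)$ and $(u,v')$, with one entry per choice of pattern indices. Its length $M$ does not depend on $k$.

**Decoding.** Let $f$ be a homomorphism from $G_0$ to a graph $Q$. A fibre $F$ is *clean* if $f(F(b))$ has degree at least $N^{1/2-\delta}$ for fewer than $N/10$ positions $b$. A position $b\in I_j$ is *heavy* in $F$ if more than $\sqrt N$ positions $b'\in I_j$ satisfy $f(F(b'))=f(F(b))$. Otherwise it is *light*. This status depends only on the restriction of $F$ to $I_j$.

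**Lemma 5.** *Suppose that at least half of the positions of $F_*$ are light. Suppose also that, for some $u$, at least half of the constraints $e$ have all fibres of $\mathcal F(e,u)$ clean. Then the Label Cover value is at least $1/(2J)$.*

*Proof.* Call two fibres $F,F'$ *linked* if $F(b)$ and $F'(b')$ are close whenever $b$ and $b'$ are close in $B$. By Lemma 4, every fibre is linked to itself.

In any fibre, the heavy positions have at most $\sqrt N$ images in $Q$. Each vertex of $Q$ is the image of at most $m\sqrt N\le N^{1/2+\delta/2}$ light positions. By Lemma 3, a clean fibre with at least $N/5$ heavy positions therefore cannot be linked to a fibre with at least $N/10$ light positions.

It follows that a clean fibre has either fewer than $N/5$ heavy positions (*state $0$*) or fewer than $N/10$ light positions (*state $1$*). We call these minority positions *exceptional*. It also follows that linked clean fibres have the same state. The fibre $F_*$ is clean and has state $0$.

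Fix $u$ as in the statement. For each $v$ such that all fibres at $(u,v)$ are clean, let $g_v(z)$ be the state of $F_{v,z}$. The fibre $F_{v,\mathbf 0}$ is linked to $F_*$. The fibre $F_{v,\mathbf 1}$ is constant, so it has at most $m\sqrt N$ light positions. Hence $g_v(\mathbf 0)=0$ and $g_v(\mathbf 1)=1$.

We claim that $g_v$ has sensitivity at most $m$. Suppose instead that, at some $z$, there are $m+1$ labels such that flipping any one of them changes $g_v$. Let $\tau$ be a bijection from $\{0,\dots,m\}$ to these labels, and let $S\subseteq[m]$. Define two fibres:

- $X(\tau,S)$ gives each label $a=\tau(j)$ with $j\in S$ the pattern $\phi_{z_a,j,r}$, and every other label $a$ the pattern $\phi_{z_a}$,
- $Y(\tau,S)$ is the same, except that the label $a=\tau(0)$ receives $\phi_{1-z_a}$.

Lowering the last index from $r$ to $0$ gives a sequence of linked clean fibres. So $X(\tau,S)$ has state $g_v(z)$, and $Y(\tau,S)$ has the opposite state.

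Let $b\in I_j$ with $j\notin S$, and obtain $\tau'$ from $\tau$ by exchanging the values at $0$ and $j$. By Lemma 4, the fibres $Y(\tau,S)$ and $X(\tau',S\cup\{j\})$ agree on $I_j$. As their states differ, $b$ is exceptional in one of them.

Now choose $\tau$, $S$ and $b$ uniformly and independently. The event $j\notin S$ has probability $1/2$, and on it the map $(\tau,S,b)\mapsto(\tau',S\cup\{j\},b)$ is injective. Therefore

$$\tfrac12\le\Pr[b\text{ is exceptional in }Y(\tau,S)]+\Pr[b\text{ is exceptional in }X(\tau,S)]<\tfrac25 ,$$

which is absurd. This proves the claim.

By Simon's theorem [17], a Boolean function of sensitivity at most $m$ depends on at most $m4^m=J$ variables. Label each such $v$ with a uniformly random variable on which $g_v$ depends.

Consider a constraint $(v,v',\pi)$ whose fibres are all clean. The fibres $F_{v,z\circ\pi}$ and $F_{v',z}$ are linked, so $g_{v'}(z)=g_v(z\circ\pi)$ for all $z$. Every relevant variable of $g_{v'}$ is thus the image under $\pi$ of a relevant variable of $g_v$. The constraint is satisfied with probability at least $1/J$, and the lemma follows. □

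*Proof of Theorem 3.* Attach a path of $k-N$ new vertices to $G_0$. The fixed vertices are the terminals and the new vertices. If the Label Cover value is $1$, then (7), with the new vertices as singletons, gives maximum load at most $k^\varepsilon$.

Conversely, suppose that a feasible partition has maximum load less than $N^{1/2-\delta}$. For the natural map to its quotient, all fibres are clean and all positions of $F_*$ are light. By Lemma 5, the Label Cover value exceeds $\sigma$. Finally, $N^{1/2-\delta}\ge k^{1/2-\varepsilon}$ for large $k$. □

*Proof of Theorem 2.* For each $e\in\mathcal E$, $u\in\Omega$, $F\in\mathcal F(e,u)$ and $b\in\Omega$, create a new *copy* of the vertex $F(b)$. Join two copies when their originals are close in $G_0$. This gives a connected graph with $n_0=|\mathcal E|MN^2$ vertices. Attach a path so that the total number of vertices is $n=kC|\mathcal E|MN$. Note that $n/n_0\le2^rC$.

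**Yes case.** Assign the copies according to (7). By Lemma 4, each of the $N$ clusters used receives at most $C|\mathcal E|MN=n/k$ copies. Complete all $k$ clusters with consecutive segments of the path. This adds at most $3$ to each load, so $\Delta\le k^\varepsilon$.

**No case.** Let $P$ be $\nu$-balanced with $\nu\le k^{1/2-\varepsilon}$. Call a cluster *busy* if its load is at least $N^{1/2-\delta}$. We claim that more than $n_0/(80M)$ copies lie in busy clusters.

Suppose not. Independently for each vertex of $G_0$, choose a uniform copy, and let $f$ map the vertex to the cluster of that copy. This is a homomorphism to the quotient of $P$.

For uniform $(e,u,F,b)$, the chosen copy of $F(b)$ is uniform among all copies. So it lies in a busy cluster with probability at most $1/(80M)$. By Markov's inequality and a union bound, some fibre of $\mathcal F(e,u)$ fails to be clean with probability at most $1/8$. Hence, with probability at least $3/4$ over $f$, at least half of the pairs $(e,u)$ have only clean fibres.

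Each terminal has $|\mathcal E|N$ copies. The expected number of terminals that $f$ sends to a given cluster is thus at most

$$\frac{\nu n}{k|\mathcal E|N}=\nu CM=o(\sqrt N).$$

By independence and Markov's inequality, each position of $F_*$ is heavy with probability $o(1)$. So, with probability at least $3/4$, at least half of its positions are light.

Some $f$ therefore satisfies both hypotheses of Lemma 5, which contradicts the value being at most $\sigma$. This proves the claim.

There are consequently at least $k/(80M2^rC\nu)$ busy clusters. Since $N^{1/2-\delta}/k^{1/2-\varepsilon}$ tends to infinity with $k$, both bounds follow. □

*Remark 1.* Theorem 2, applied with $\varepsilon/3$, gives the ratios announced in Section 1.3. Its restriction on $\nu$ is essentially necessary. With unit weights, any partition into $\lfloor\sqrt k\rfloor$ nearly equal clusters has maximum load below $\sqrt k$ and cost below $k/2$, which is less than the balanced optimum.

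## 3 An Approximation Algorithm for Fixed Vertices

We now show that the exponent $1/2$ in Theorem 3 is the right one, even with weights.

### 3.1 Presentation of the Algorithm

Putting all nonfixed vertices in one cluster may give that cluster $k-1$ neighbours. We instead distribute them over about $\sqrt k$ clusters, according to their edges to the fixed vertices. As in the case $k=3$ of [18], we enumerate the weights between the optimal clusters.

Let $g=\lceil\sqrt k\rceil$. Split $[k]$ into at most $g$ groups of size at most $g$, and choose a *leader* in each group. Non-edges have weight $0$.

**Algorithm 1**

```
for each symmetric matrix (h[i,j]), i ≠ j, with entries 0 or edge weights do
  W ← the largest entry;  h[i,i] ← W for all i
  contract the edges of weight > W, keeping the heaviest of parallel edges
  for each nonfixed vertex x, find c(x) with w(x,t_i) ≤ h[c(x),i] for all i
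  if the fixed vertices are still distinct and every c(x) exists then
    put each t_i in cluster i
    put each other x in the cluster of the leader of the group of c(x)
    record the resulting partition of G
  end if
end for
return a recorded partition of least maximum load
```

### 3.2 Analysis of the Algorithm

**Theorem 4.** *For every fixed $k$, Algorithm 1 is a polynomial-time $3\lceil\sqrt k\rceil$-approximation for* MAX-LOAD PARTITIONING WITH FIXED VERTICES.

*Proof.* There are $n^{O(k^2)}$ iterations. Let $(V_1^*,\dots,V_k^*)$ be an optimal partition, of maximum load $\lambda$. Consider the iteration with $h_{ij}=w(V_i^*,V_j^*)$. Then $W\le\lambda$, and each row of $h$, diagonal included, sums to at most $2\lambda$.

Every contracted edge lies inside an optimal cluster, so the fixed vertices remain distinct. All remaining weights are at most $W$. The index of the optimal cluster of $x$ is a valid choice of $c(x)$. Hence a partition is recorded.

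The cluster of a non-leader $i$ consists only of the contracted vertex $t_i$. The other non-leaders contribute at most $\lambda$ to its load, and the leaders at most $gW$.

Now consider the cluster of the leader of a group $S$. Its weight to the cluster of a non-leader $i$ is at most $\max_{c\in S}h_{ci}$. Its load is therefore at most

$$(g-1)W+\sum_{c\in S}\sum_ih_{ci}\le3g\lambda.\qquad\square$$

Theorems 3 and 4 together give the following.

**Corollary 2.** *Unless $\mathcal P=\mathcal{NP}$, the best ratio achievable in polynomial time for* MAX-LOAD PARTITIONING WITH FIXED VERTICES *with fixed $k$ is $k^{1/2\pm o(1)}$ as $k\to\infty$, with or without weights.*

## 4 Conclusion

When $k$ is part of the input and $\mathcal P\ne\mathcal{NP}$, we have determined the approximability of both balanced quotient objectives on connected unweighted graphs up to a factor $k^\varepsilon$, for every imbalance up to $k^{1-\varepsilon}$. In contrast with the edge cut, a constant imbalance does not help.

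For fixed $k$, our bounds match for the maximum load with fixed vertices. They do not match for the balanced problems with constant imbalance, where the exponent lies between $1/2$ and $1$. Closing this gap remains open. Our instances also have large degrees, and it would be useful to know which classes of sparse graphs admit good approximations.
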